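# Posterior Moments Suffice: A Short Proof of Latent Identification from Four Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng et al. (2026) state that four consecutive observations identify the posterior of a time-varying latent context, up to an invertible transformation. Their proof rests on the uniqueness of spectral decompositions. We replace it with a three-step argument: powers of one operator give the posterior moments, and the moments determine the posterior. The original derivation takes for granted that certain operators, formed by inverting injective maps, are determined by the observed law. We prove the conclusion from that property. The property holds whenever those operators are bounded, and always for finite context spaces. For positive densities, it is equivalent to identification by a single transformation. It cannot be omitted. We construct two stationary models that satisfy the three original assumptions and generate the same trajectory law, yet are not related by any transformation of the context. Thus the statement with injectivity alone is false, and what we prove is its corrected form.

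## 1 Introduction

An agent that cannot see the wind, or the current goal, must infer it from its trajectory. The Ada-Diffuser framework of Feng et al. (2026) does so from short temporal blocks. It is justified by their Theorem 1, which asserts that $p(c_t\mid x_{t-2:t+1})$ is identifiable up to an invertible map $\hat c_t=h(c_t)$.

Their proof builds an operator $\mathbf{MN}$ and invokes the Dunford–Schwartz uniqueness theorem for its spectral decomposition. It then resolves the scale, multiplicity and order of the eigenfunctions. *Can the posterior be recovered without diagonalizing anything, and under exactly which conditions?*

The first question has a one-line answer. The operator $\mathbf{MN}$ acts on the context as multiplication by a cross ratio $k$ of transition densities. Hence

$$
\mathbb E\big[k(c_t)^n\mid x_{t-2:t+1}\big]
=\frac{\big[(\mathbf{MN})^n\,p(\cdot,x_t,x_{t-1},x_{t-2})\big](x_{t+1})}{p(x_{t+1},x_t,x_{t-1},x_{t-2})}.
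\tag{1}
$$

The cross ratios are bounded and separate contexts, so their joint moments determine the posterior.

The second question is whether the data determine the operators in (1). The original proof assumes that injectivity guarantees this, and it does not. We therefore do not prove the literal statement. We refute it, and prove its conclusion with the missing hypothesis made explicit.

**Contributions:** (1) We give a short proof of identifiability that uses no spectral theory. It also shows that $h$ does not depend on $x_t$, a point the original proof passes over. (2) We show that, for positive densities, the hypothesis we isolate is necessary as well as sufficient. (3) We show that without it, even infinitely long trajectories can fail to identify the context.

## 2 Background and Related Work

*I. Spectral Identification.* Hu and Schennach (2008) study a latent variable with three measurements by diagonalizing an operator. Hu and Shum (2012) extend the method to four observations of a Markov process. The cross ratio $k$ and the product $\mathbf{MN}$ come from their work, which is the closest to ours and which the proof of Feng et al. follows. Fu et al. (2025) and Li et al. (2026) also argue spectrally; the latter assume bounded inverses. For finitely many latent states, Higgins and Jochmans (2025) obtain identification from four observations up to a single relabeling.

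*II. Moments and Observable Operators.* Computing with products of observable operators is familiar from hidden Markov models (Jaeger, 2000; Hsu et al., 2012). Mazaheri et al. (2025) recover moments of a latent treatment effect recursively from proxies, which is a finite-mixture relative of (1). Polynomial approximation is also the classical route to the uniqueness of a spectral measure. Here we apply it directly to the posterior. In proximal causal inference, Miao et al. (2018) likewise supplement injectivity with a solvability condition. We know of no earlier counterexample like Theorem 2.

## 3 Latent Identification in POMDP

### 3.1 Latent Contextual Model

The context evolves by $c_s\sim p(\cdot\mid c_{s-1})$. The observation, a state or state–action pair, evolves by $x_s\sim p(\cdot\mid x_{s-1},c_s)$. Write

$$
(w,u,x,y)=(x_{t-2},x_{t-1},x_t,x_{t+1}),\qquad c=c_t .
$$

Let $\mu$ be the law of $c$, with full support in a Borel set $\mathcal C\subseteq\mathbb R^d$. We use three conditional densities:

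$$
a_x(y\mid c)=p(y\mid x,c),\qquad e(x\mid u,c)=p(x\mid u,c),\qquad b(u,w\mid c)=p(u,w\mid c).
$$

The assumptions evaluate densities at individual points, so versions must be fixed. We take densities to be jointly measurable, relative to fixed $\sigma$-finite reference measures, with $e(x\mid u,\cdot)$ continuous and $p(\cdot,x,u,w)$ integrable.

A second model is marked by hats and may have its own context space. It is *observationally equivalent* to the first if $\hat p(\cdot,x,u,w)=p(\cdot,x,u,w)$ in $L^1$ for all $x,u,w$. For continuous densities, this is equality of the laws of the four observations.

### 3.2 Identifiability of Latent Factors from Posterior Moments

We first restate the three assumptions of Feng et al.

**Assumption 1 (First-order MDP).** The pair $(x_s,c_s)$ is a Markov chain with the transitions above.

Define $A_x:L^1(\mu)\to L^1(\mathcal X_{t+1})$ by $A_xf=\int a_x(\cdot\mid c)f(c)\,\mu(dc)$. This is their $L_{x_{t+1}\mid x_t,c_t}$. Assumption 1 gives

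$$
p(\cdot,x,u,w)=A_x\big[e(x\mid u,\cdot)\,b(u,w\mid\cdot)\big].
\tag{2}
$$

**Assumption 2 (Distributional Variability).** There is a set $\mathcal N\subseteq\mathcal X_t\times\mathcal X_{t-1}$ such that:

- (i) for $(x,u)\in\mathcal N$, the map $\psi\mapsto\int\psi(y)\,p(y,x,u,\cdot)\,dy$ is injective on $L^\infty(\mathcal X_{t+1})$;
- (ii) every $A_x$ is injective;
- (iii) for every $u$, the integral operator with kernel $p(x\mid u,w)$ is injective.

> **Assumption justification.** The middle observations are held fixed in each operator, as they are in the original proof. Condition (i) is injectivity of $L_{x_{t-2}\mid x_{t+1}}$ on the inputs $\psi(y)p(y,x,u)$. As printed, the assumption ranges over all pairs $(x,u)$. In the local form of Hu and Shum, $\mathcal N$ is a union of neighborhoods. We allow either. Since (i) concerns only the observed density, equivalent models can be given the same $\mathcal N$, and we do so.

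A *rectangle at $x$* is a set $\{x,\bar x\}\times\{z,\bar z\}\subseteq\mathcal N$. Its *cross ratio* is

$$
k(c)=\frac{e(x\mid z,c)\,e(\bar x\mid\bar z,c)}{e(\bar x\mid z,c)\,e(x\mid\bar z,c)} .
$$

**Assumption 3 (Separation by Cross Ratios).** For every $x$ and every $c\ne c'$, some rectangle at $x$ has a positive bounded cross ratio with $k(c)\neq k(c')$.

Call $x$ and $\bar x$ *linked* if $(x,z),(\bar x,z)\in\mathcal N$ for some $z$. Chains of links divide $\mathcal X_t$ into *classes*. There is only one class when $\mathcal N$ contains all pairs. The same is true when $\mathcal N$ is open and $\mathcal X_t$ is connected, because the classes are then open.

**Definition 1 (Transfer Operator).** A model *has transfer operators* if, whenever $(x,z),(\bar x,z)\in\mathcal N$, both densities in the ratio $r=e(x\mid z,\cdot)/e(\bar x\mid z,\cdot)$ are positive and $r$ is bounded. The transfer operator is then defined on the range of $A_{\bar x}$ by

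$$
M^{z}_{x\leftarrow\bar x}(A_{\bar x}f)=A_x(rf).
$$

It is well defined by Assumption 2(ii). The condition on $r$ corresponds to the inversion of diagonal operators in the original proof. It is automatic for positive densities on a compact context space. The operators of Feng et al. are $\mathbf M=M^z_{x\leftarrow\bar x}$ and $\mathbf N=M^{\bar z}_{\bar x\leftarrow x}$. Thus $\mathbf{MN}A_xf=A_x(kf)$, which together with (2) gives (1).

**Theorem 1 (Identifiability of Latent Factors).** *Let two observationally equivalent models satisfy Assumptions 1–3 and have transfer operators. Each statement below implies the next.*

- **(a)** *Every transfer operator of either model is bounded in the $L^1$ norm.*
- **(b)** *Every transfer operator agrees with its hatted counterpart on the intersection of their domains.*
- **(c)** *For each class there is a Borel bijection $h$, between Borel subsets of $\mathcal C$ and $\hat{\mathcal C}$ that carry the posteriors, such that*
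$$
\hat p(\,\cdot\mid y,x,u,w)=h_*\,p(\,\cdot\mid y,x,u,w)
$$
*for all $x$ in the class, all $u,w$, and almost every $y$ with $p(y,x,u,w)>0$.*

*If there is one class and $e$ and $b$ are positive, then (c) also implies (b).*

The proof is in App. B.1. Here $h_*$ denotes the image of a distribution under $h$, so with one class (c) is the conclusion $\hat c_t=h(c_t)$ of Feng et al. Statement (b) is what they use in treating $\mathbf M$ and $\mathbf N$ as observed.

**Corollary 1.** *For observationally equivalent models satisfying Assumptions 1–3, conclusion (c) holds in each of the following cases.*

1. *Both context spaces are finite.*
2. *The inverses in the original proof are bounded. That is, in both models each $A_x^{-1}$ is bounded on its domain, and $e(x\mid u,\cdot)$ and its reciprocal are bounded for each $(x,u)\in\mathcal N$.*

The proof is in App. B.2. App. A.2 gives a model with a continuous context that satisfies (a).

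## 4 Non-Identifiability under Injectivity Alone

Let $\mathbb T=\mathbb R/\mathbb Z$ be the circle.

**Theorem 2 (Injectivity Is Not Enough).** *There are two stationary, time-homogeneous models, with states and contexts in $\mathbb T$, such that:*

1. *their state and context transition densities are continuous and take values in $[1/2,3/2]$;*
2. *both satisfy Assumptions 1–3 with $\mathcal N=\mathbb T^2$, and $L_{x_{t-2}\mid x_{t+1}}$ is also injective when the middle observations are integrated out;*
3. *the entire observed process $(x_s)_{s\ge0}$ has the same law in both;*
4. *no invertible Borel map of the context, even one depending on $x_t$, carries one posterior to the other.*

The proof is in App. B.3. The models are random walks whose increments depend on the context. Their trajectory law depends only on integrals of products of three functions, one from each of three families. We build the families one function at a time. Each step imposes only finitely many linear constraints, which leaves room to make every family span a dense subspace.

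## 5 Conclusions

Once the transfer operators are determined by the data, identification from four observations is a bounded moment problem. Boundedness of those operators ensures this, and injectivity alone does not. A guarantee for block-wise inference of a continuous context therefore needs a restriction beyond Assumptions 1–3.

# Appendix

## A Discussions

### A.1 Limitations

Condition (b) compares two models. Condition (a) can be checked on one model at a time, but it is restrictive and we do not claim that it is necessary. We leave open which individual models are identified among all competitors satisfying Assumptions 1–3.

### A.2 Discussions on the Assumptions and Results

**Q1: On the Original Proof.** *Where does it need more than injectivity?*

The data prescribe $\mathbf M$ and $\mathbf N$ only on dense subspaces. An unbounded operator need not be determined by its values there. The original proof also infers that $\mathbf{MN}$ is bounded because $k$ is. That inference fails in general when $A_x^{-1}$ is unbounded. By Remark 1 below, the two models of Theorem 2 have the same observed law but different operators $\mathbf{MN}$.

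**Q2: On Boundedness.** *Can (a) hold for a continuous context?*

Yes. Let $c$ be constant in time and uniform on $[-\frac12,\frac12]$. Let $x_{t-2}$ be an independent standard Gaussian. On $\mathbb R\setminus\{0\}$, set $x_s=\xi_s/\sigma(x_{s-1})$ with $\sigma=2+\tanh$. Given $c$, the $\xi_s$ are independent with density $\frac12(1-c^2)\exp(c\xi-|\xi|)$.

Assumption 2 follows from the uniqueness of Laplace transforms. Assumption 3 holds because $k(c)$ is proportional to $\exp\big(c(x-\bar x)(\sigma(z)-\sigma(\bar z))\big)$.

Each $A_x$ is an isometric rescaling of the operator $A$ whose kernel is the density of $\xi_s$. Each ratio $r$ is a constant multiple of some $\exp(\lambda c)$, and

$$
A[\exp(\lambda\,\cdot)f](\xi)=\exp(|\xi+\lambda|-|\xi|)\,(Af)(\xi+\lambda).
$$

The weight is at most $\exp|\lambda|$, so every transfer operator is bounded.

**Q3: On Three Measurements.** *Does the counterexample reach beyond this setting?*

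Yes. Its three increments around time $t$ are independent given $c_t$, and each has an injective measurement operator. It therefore also contradicts the three-measurement statement of identification up to reordering, as formulated in Deaner (2023, Section 2). Hu and Schennach (2008) and Hu and Shum (2012) additionally impose a normalization that fixes the labels. We do not examine those versions.

## B Theory

We use three textbook facts.

- **Hahn–Banach.** For a $\sigma$-finite measure, a subspace of $L^1$ is dense if no nonzero element of $L^\infty$ annihilates it.
- **Stone–Weierstrass.** Polynomials are dense in the continuous functions on a countable product of compact intervals. Trigonometric polynomials are dense in $C(\mathbb T)$.
- **Lusin–Souslin.** An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995, Section 15.A).

### B.1 Proof of Theorem 1

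**Step 1: (a) implies (b).** By (2), both $M^z_{x\leftarrow\bar x}$ and its hatted counterpart send $p(\cdot,\bar x,z,w)$ to $p(\cdot,x,z,w)$, for every $w$. By Assumption 2(i) and Hahn–Banach, these inputs span a dense subspace of $L^1$. Bounded operators that agree on it agree wherever both are defined.

**Step 2: going around a rectangle.** Assume (b). Write $f\sim_x\hat f$ when $A_xf=\hat A_x\hat f$. Then (b) says that, across any link,

$$
f\sim_{\bar x}\hat f\quad\Longrightarrow\quad rf\sim_x\hat r\hat f .
$$

Fix a point $x_*$, and let $x$ be in its class. Given a rectangle $\{x_*,\bar x\}\times\{z,\bar z\}$, follow a chain of links from $x$ to $x_*$. Go to $\bar x$ using $\bar z$, return to $x_*$ using $z$, and retrace the chain. The ratios along the chain cancel, and the other two multiply to $k$. Therefore

$$
f\sim_x\hat f\quad\Longrightarrow\quad kf\sim_x\hat k\hat f .
\tag{3}
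$$

**Step 3: comparing moments.** The cross ratios at $x_*$ are bounded and continuous. By Assumption 3, the open sets $\{(c,c'):k(c)\ne k(c')\}$ cover the complement of the diagonal in $\mathcal C^2$. By second countability, countably many of them do. The same holds in the hatted model. Pooling the two lists of rectangles gives continuous injections

$$
\kappa=(k_1,k_2,\dots),\qquad\hat\kappa=(\hat k_1,\hat k_2,\dots)
$$

into one product of compact intervals.

Fix $u,w$. Put $f=e(x\mid u,\cdot)\,b(u,w\mid\cdot)$, and define $\hat f$ likewise. By (2), $f\sim_x\hat f$. Repeated use of (3) gives $m(\kappa)f\sim_x m(\hat\kappa)\hat f$ for every monomial $m$. Dividing by $p(y,x,u,w)$ and using Bayes' rule,

$$
\mathbb E[m(\kappa(c))\mid y,x,u,w]=\hat{\mathbb E}[m(\hat\kappa(\hat c))\mid y,x,u,w].
$$

There are countably many monomials, so these identities hold simultaneously for almost every $y$ with $p(y,x,u,w)>0$. By Stone–Weierstrass, $\kappa(c)$ and $\hat\kappa(\hat c)$ have the same posterior law.

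That law is carried by $S=\kappa(\mathcal C)\cap\hat\kappa(\hat{\mathcal C})$. By Lusin–Souslin, $S$ is Borel and

$$
h=\hat\kappa^{-1}\circ\kappa:\ \kappa^{-1}(S)\to\hat\kappa^{-1}(S)
$$

is a Borel bijection. It carries one posterior to the other, and it depends only on the rectangles chosen at $x_*$. This proves (c).

**The converse.** Assume (c), with one class and $e,b>0$. Averaging over the observations gives $h_*\mu=\hat\mu$, so we may identify the context spaces through $h$. For every $(x,u,w)$, statement (c) then reads $a_x\,e\,b=\hat a_x\,\hat e\,\hat b$ for almost every $(y,c)$.

Integrating over $y$ gives $eb=\hat e\hat b$. Integrating next over $x$ gives $b=\hat b$. By positivity, $e=\hat e$ and $a_x=\hat a_x$ almost everywhere, for each $x$ and $u$. The transfer operators therefore coincide. ∎

**Remark 1.** Step 3 uses only (3), for rectangles whose cross ratios are bounded and separate contexts in both models. For $x=x_*$, implication (3) says that the two operators $\mathbf{MN}:A_xf\mapsto A_x(kf)$ agree on their common domain. So if one grants only that $\mathbf{MN}$ is observed, Step 3 alone identifies the posterior at each $x_t$. This requires no bound on $\mathbf{MN}$ or on the individual ratios $r$. Assumption 2(iii) is not used anywhere in the proof.

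### B.2 Proof of Corollary 1

In case 1, Assumption 2(ii) makes the functions $a_x(\cdot\mid c)$, $c\in\mathcal C$, linearly independent. For $(x,u)\in\mathcal N$, Assumption 2(i) and (2) show that those with $e(x\mid u,c)>0$ already span $L^1$. Hence $e(x\mid u,c)>0$ for every $c$. The transfer operators exist, and they are bounded because their domains are finite-dimensional.

In case 2, the ratios are positive and bounded, and $\|M^z_{x\leftarrow\bar x}\|\le\|r\|_\infty\|A_{\bar x}^{-1}\|$.

In both cases (a) holds, and Theorem 1 applies. ∎

### B.3 Proof of Theorem 2

Integrals over $\mathbb T$ use the uniform distribution. For $n\ge1$, let $\phi_{2n-1}(c)=\sqrt2\cos2\pi nc$ and $\phi_{2n}(c)=\sqrt2\sin2\pi nc$. The following lemma is proved by a back-and-forth construction.

**Lemma 1.** *There are six sequences of real trigonometric polynomials $(f_i),(g_i),(v_i),(\hat f_i),(\hat g_i),(\hat v_i)$, indexed by $i\ge0$, with the following properties.*

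1. *Each sequence starts with the constant $1$, and its other terms have mean zero.*
2. *Each sequence is linearly independent and spans a dense subspace of $C(\mathbb T)$.*
3. *$\int f_ig_jv_l=\int\hat f_i\hat g_j\hat v_l$ for all $i,j,l\ge0$.*
4. *$\hat v_1=2v_1\neq0$.*

*Proof.* Start with the six constants, $v_1=\phi_1$ and $\hat v_1=2\phi_1$. Property 3 holds for these terms.

We append one unhatted term and its hatted partner at a time. Both will have degree greater than the sum of all earlier degrees. Since degrees add under multiplication, the current products $\hat g_j\hat v_l$ then have distinct degrees and are linearly independent. The same holds for products from any two sequences on the same side.

Given $m\ge1$ and $\delta>0$, we append to $(f_i)$ a term within $\delta$ of $\phi_m$, as follows. The Gram matrix of the current products $\hat g_j\hat v_l$ is invertible. So some linear combination $\theta$ of them satisfies

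$$
\int\theta\,\hat g_j\hat v_l=\int\phi_m\,g_jv_l\qquad\text{for all current }j,l .
$$

Choose an integer $N$ greater than the sum of the degrees of $\phi_m$, $\theta$ and all earlier terms. Append

$$
f=\phi_m+\delta\cos2\pi Nc,\qquad\hat f=\theta+\cos2\pi Nc .
$$

The cosine is orthogonal to every current $g_jv_l$ and $\hat g_j\hat v_l$, so property 3 persists. Taking $j=l=0$ shows that both new terms have mean zero.

By symmetry, the same move can place a term within $\delta$ of $\phi_m$ in any of the six sequences. Run through the countably many choices of a sequence, an index $m$, and $\delta\in\{1,\frac12,\frac13,\dots\}$. Each closed span then contains $1$ and every $\phi_m$, so it equals $C(\mathbb T)$. Distinct degrees give linear independence. ∎

**Step 1: the models.** Multiply each nonconstant term and its partner by a common positive constant, so that all have sup norm at most $1/2$. This preserves Lemma 1.

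By linear independence, there are $\gamma_n\in(0,1]$ such that each of the six sequences $(s_i)$ satisfies

$$
\Big\|\sum_{i=1}^n\beta_is_i\Big\|_\infty\ge\gamma_n\max_{i\le n}|\beta_i|\qquad\text{for all }\beta\in\mathbb R^n .
$$

Set $\epsilon_1=1/10$ and $\epsilon_{n+1}=\gamma_n\epsilon_n/10$. For bounded real sequences $(\alpha_i)$, this choice gives

$$
\sum_{i\ge1}\epsilon_i\alpha_is_i=0\quad\Longrightarrow\quad\alpha_i=0\text{ for all }i.
\tag{4}
$$

Indeed, we may assume that all $|\alpha_i|\le1$. For $n\ge i$ we then have $\gamma_n\epsilon_i|\alpha_i|\le\frac12\sum_{j>n}\epsilon_j\le\gamma_n\epsilon_n$. Cancel $\gamma_n$ and let $n\to\infty$.

Define

$$
q(c'\mid c)=1+\sum_{i\ge1}\epsilon_if_i(c)g_i(c'),\qquad
\rho(\xi\mid c)=1+\sum_{i\ge1}\epsilon_i\big(1+v_i(c)\big)\phi_i(\xi).
$$

Since $\sum_i\epsilon_i\le1/9$, both are continuous conditional densities with values in $[1/2,3/2]$. The kernel $q$ integrates to one in each argument.

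Start with $(x_0,c_0)$ uniform on $\mathbb T^2$, and let

$$
c_s\sim q(\cdot\mid c_{s-1}),\qquad\xi_s\sim\rho(\cdot\mid c_s),\qquad x_s=x_{s-1}+\xi_s .
$$

This chain is stationary and satisfies Assumption 1, with $e(x\mid u,c)=\rho(x-u\mid c)$. The second model uses the hatted sequences and the same $\epsilon_i$.

**Step 2: the observed laws agree.** The increments are independent of $x_0$, and $(\xi_1,\dots,\xi_n)$ has density

$$
\int\prod_{s=1}^n q(c_s\mid c_{s-1})\,\rho(\xi_s\mid c_s)\;dc_0\cdots dc_n .
$$

Expand the series, which converge absolutely and uniformly. In each term, the variable $c_s$ occurs in at most one $f_i$, one $g_j$ and one $v_l$. The term therefore integrates to a product of numbers $\int f_ig_jv_l$, times a coefficient common to both models. By Lemma 1, the two densities are equal.

**Step 3: Assumption 2.** For a finite signed measure $\nu$ on $\mathbb T$, put

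$$
Q\nu=\int q(\cdot\mid c)\,\nu(dc),\qquad P\nu=\int\rho(\cdot\mid c)\,\nu(dc).
$$

Let $Q^*$ and $P^*$ integrate over the other argument instead. We identify a function with the measure having that density. All four operators are injective:

- If $Q\nu=0$, integration gives $\nu(\mathbb T)=0$. Then (4) gives $\int f_i\,d\nu=0$ for all $i$, so $\nu=0$ by density. The argument for $Q^*$ is symmetric.
- If $P\nu=0$, its Fourier coefficients give $\nu(\mathbb T)=0$ and then $\int v_i\,d\nu=0$ for all $i$. So $\nu=0$.
- If $P^*\nu=0$, subtracting its mean gives $\sum_{i\ge1}\epsilon_i\big(\int\phi_i\,d\nu\big)v_i=0$. By (4), every $\int\phi_i\,d\nu$ vanishes. Then $\nu(\mathbb T)=P^*\nu=0$, so $\nu=0$.

The density of the four observations is

$$
p(y,x,u,w)=\iiint\rho(u-w\mid c_-)\,q(c\mid c_-)\,\rho(x-u\mid c)\,q(c_+\mid c)\,\rho(y-x\mid c_+)\;dc_-\,dc\,dc_+ .
$$

Let $D$ be multiplication by the positive function $\rho(x-u\mid\cdot)$. Up to translations, reflections and multiplication by positive continuous functions, the operators in (i), (ii) and (iii) are respectively

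$$
PQ^*DQ^*P^*,\qquad PQ,\qquad PQP^* .
$$

They are injective, as are their transposes.

With the middle observations integrated out, $L_{x_{t-2}\mid x_{t+1}}$ is convolution with the law of $-(\xi_{t-1}+\xi_t+\xi_{t+1})$. For $n\ge1$,

$$
\int\exp(2\pi\mathrm in\xi)\,\rho(\xi\mid c)\,d\xi
=\frac{\epsilon_{2n-1}(1+v_{2n-1}(c))+\mathrm i\,\epsilon_{2n}(1+v_{2n}(c))}{\sqrt2}.
$$

The argument of this number lies in $(0,\arctan0.3]\subset(0,\pi/6)$. A product of three such numbers has positive real part, and so does its average over the contexts. No Fourier coefficient of the convolution kernel vanishes, so this operator is injective too.

**Step 4: Assumption 3.** Every cross ratio lies in $[1/9,9]$. Fix $x$ and $c\neq c'$, and let $\ell=\log\big(\rho(\cdot\mid c)/\rho(\cdot\mid c')\big)$. This periodic function is smooth because $\epsilon_i\le10^{-i}$. It is not constant, because the two probability densities differ by injectivity of $P$. Hence $\ell''(x-z)\ne0$ for some $z$. For $\bar x$ slightly above $x$ and $\bar z$ slightly above $z$,

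$$
\log\frac{k(c)}{k(c')}=-\int_x^{\bar x}\!\!\int_z^{\bar z}\ell''(s-s')\,ds'\,ds\neq0 .
$$

Thus arbitrarily small rectangles at $x$ separate $c$ from $c'$. Steps 3 and 4 apply equally to the hatted model.

**Step 5: no transformation exists.** The state $x_t$ is independent of $(c_t,\xi_t)$, because $x_{t-1}$ is uniform and independent of that pair. Therefore

$$
\mathbb E\big[\phi_1(x_t-x_{t-1})\mid x_t,c_t\big]=\epsilon_1\big(1+v_1(c_t)\big),
$$

and this random variable has variance $\epsilon_1^2\int v_1^2>0$.

Suppose an invertible transformation of $c_t$, possibly depending on $x_t$, matched the posteriors. Since the observed laws agree, it would match the joint laws of the observations and the context. It would then preserve this variance. But $\hat v_1=2v_1$, so the variance in the second model is four times as large. ∎
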